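# Subsampling Beyond the Root-n Rate for Multinomial Logistic Models With Big Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Optimal Poisson subsampling for multinomial logistic models minimizes the constant in a mean squared error of order $1/n$, where $n$ of $N$ records are retained. We show that the order itself can be improved, and determine by how much. We assume a correctly specified model of fixed dimension, covariates with finite variance, $n/N\to0$, and $n$ larger than every power of $\log N$. The competitors are all sequential procedures that remember only the records they retain. For the four standard links, we characterize when the local minimax error is $o(1/n)$. We also prove that no covariate distribution permits an error below $\{4+o(1)\}\|\beta\|^2/\{n\log^2(N/n)\}$. For the non-cumulative links without intercepts, we obtain exact constants under stated tail and rank conditions. The error is of order $1/\{n\log(N/n)\}$ for normal covariates, and it meets the universal bound for heavy-tailed ones. A two-step algorithm attains these errors without knowing the parameter or the covariate distribution. The size of its design step is exponential in the number of covariates.

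*Key words and phrases:* Categorical data; conditional likelihood; minimax risk; Poisson subsampling; van Trees inequality.

## 1. Introduction

When a data set with a categorical response is too large to analyze, a common remedy is to retain a small fraction of its records and fit the model to these alone. The basic question is how accurate such a fit can be.

Wang, Zhu and Ma (2018) found the A-optimal probabilities for the inverse probability weighted (IPW) estimator in logistic regression, and Yao and Wang (2019) treated softmax regression. Ye, Yu and Ai, cited below as YYA, solved this problem for Poisson subsampling under four links with partial proportional odds. Their Theorem 2 minimizes an asymptotic mean squared error (MSE) of order $1/n$. Recent refinements reduce the leading constant by stratification (Wang, Wang and Hu, 2026) or reduce the second-order term (Wang and Xi, 2026).

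Two other approaches exploit the model. The first replaces weighting by a conditional likelihood (Fithian and Hastie, 2014; Han et al., 2020). Wang and Kim (2022), the closest earlier work, proved that this is the best conditionally unbiased estimating equation for given probabilities. The second selects informative covariates without looking at the labels (Wang, Yang and Stufken, 2019; Cheng, Wang and Yang, 2020; Yang et al., 2026).

For a nonzero logistic coefficient vector, both approaches again give an error of order $1/n$ (Remark 1). Faster rates are known for methods that also compute sums over the discarded records (Su and Wang, 2024; Su, Wang and Wang, 2023). To our knowledge, it has not been determined how far the order can be improved by Poisson subsampling alone.

We answer this question under the assumptions listed in the abstract. Put $\ell=\log(N/n)$. There are three contributions.

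First, we give a necessary and sufficient condition for an error $o(1/n)$, valid for all four links. The gain comes from retaining rare labels at extreme covariates, together with comparable numbers of common labels.

Second, we prove the lower bound $\{4+o(1)\}\|\beta\|^2/(n\ell^2)$ for every covariate distribution and every sequential procedure that remembers only its retained records.

Third, we find the minimax rate as a function of the covariate tail, and its constant for models without intercepts. For example, take binary logistic regression with $p$ covariates, no intercept and $\beta\ne0$. If the covariate density is positive and continuous with $\log f(x)\sim-\|x\|^\gamma$, the minimax MSE is

$$
\frac{4+o(1)}{n}\left(\frac{p}{\ell^{1/\gamma}}+\frac{\|\beta\|}{\ell}\right)^2\qquad\text{for every }\gamma>0. \tag{1.1}
$$

This improves the optimum of YYA by an unbounded factor.

Several ingredients are borrowed. The estimator is a one-step form of the conditional likelihood estimator above. Making information grow with $N$ through extreme covariates is the idea of Wang, Yang and Stufken (2019). Our duality argument follows the theory of bounded designs (Sahm and Schwabe, 2001). The lower bounds control the trace of the Fisher information in the van Trees inequality, as in Barnes, Han and Özgür (2020). The limit design problem uses limit sets of random samples (Davis, Mulrow and Resnick, 1988).

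Section 2 describes the models and procedures. Section 3 gives the optimal probabilities and the minimax errors. Section 4 presents the algorithm, Section 5 discusses the scope of the results, and Section 6 concludes. All proofs are in the Supplementary Material at the end.

## 2. Preliminaries

### 2.1 Multinomial Logistic Models

Let $(x_i,y_i)$, $i=1,\dots,N$, be independent and identically distributed. The covariate $x\in\mathbb R^p$ has law $G$ with support $\mathcal X$, and $P(y=j\mid x)=\pi_j(x,\beta)$ for $j=1,\dots,J$. The linear predictors are $\eta_j=X_j(x)^T\beta$, $j<J$, where each $X_j:\mathbb R^p\to\mathbb R^d$ is affine. This covers partial proportional odds, with or without intercepts. The links are

$$
\begin{aligned}
\log(\pi_j/\pi_J)&=\eta_j, &&\text{baseline-category,} &&(2.1)\\
\operatorname{logit}(\pi_1+\dots+\pi_j)&=\eta_j, &&\text{cumulative,} &&(2.2)\\
\log(\pi_j/\pi_{j+1})&=\eta_j, &&\text{adjacent-categories,} &&(2.3)\\
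\log\{\pi_j/(\pi_{j+1}+\dots+\pi_J)\}&=\eta_j, &&\text{continuation-ratio.} &&(2.4)
\end{aligned}
$$

Softmax regression is (2.1) with $X_j(x)=e_j\otimes x$. Write $s_j=\nabla_\beta\log\pi_j$ and $F=E\sum_j\pi_js_js_j^T$. Unless stated otherwise, quantities are evaluated at the true parameter $\beta_*$. Put $\rho=n/N$.

**Assumption 1.** The model holds, and $\beta_*$ is interior to a compact convex set $\Theta$. Under (2.2), $\eta_j-\eta_{j-1}\ge c_0>0$ on $\mathcal X\times\Theta$.

**Assumption 2.** $E\|x\|^2<\infty$, and $F$ is positive definite.

**Assumption 3.** $\rho\to0$, and $\tau=\tau_N\ge\log N$ is a sequence with $\tau^k/n\to0$ for every $k$. We set $R=\tau^2$ and $\mathbb B=\{x:\|x\|\le R\}$.

**Assumption 4.** $E\{\|x\|^2\,1(x\notin\mathbb B)\}=o(\rho)$.

The gap condition in Assumption 1 is that of YYA. Assumption 2 requires two moments where they require four. Assumption 3 holds with $\tau=\log N$ whenever $n$ exceeds every power of $\log N$. Assumption 4 is imposed only in Theorem 1(b), and it holds if $\|x\|$ has an exponential moment.

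### 2.2 General Poisson Subsampling Procedures

A *procedure* scans the records in order. Its history $H_{i-1}$ consists of the records retained before step $i$, their positions, and an independent random seed. It retains record $i$ with a probability $a_i(x_i,y_i;H_{i-1})$, and finally returns an estimator $\hat\beta(H_N)$.

Let $\mathcal P_N$ contain the laws with parameters $(\beta,G')$ such that $\|\beta-\beta_*\|\le n^{-1/4}$ and $|\log dG'/dG|\le n^{-1/4}$. For a fixed nonzero $d_1\times d$ matrix $L$, define

$$
\mathcal R_N=\inf\ \sup_{P\in\mathcal P_N}E_P\|L(\hat\beta-\beta)\|^2 .
$$

The infimum is over procedures whose expected subsample size is at most $n$ throughout $\mathcal P_N$. The choice $L=I_d$ is the A-optimality criterion.

A *rule* is a measurable function $a=(a_1,\dots,a_J):\mathcal X\to[0,1]^J$. It retains $(x,j)$ with probability $a_j(x)$. Put $\alpha(x)=\sum_j\pi_ja_j$ and $q_j(x)=\pi_ja_j/\alpha(x)$, so that $q$ is the law of a retained label. The cost of the rule and its conditional likelihood information are

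$$
\operatorname{cost}(a)=E\alpha(x),\qquad \mathcal I(a)=E\{\alpha(x)\operatorname{Cov}_{q(x)}s(x)\}.
$$

Here $\operatorname{Cov}_q s$ is the covariance matrix of $s_j$ when $j$ has law $q$. Let

$$
\Phi(M)=\sup_B\{2\operatorname{tr}(BL^T)-\operatorname{tr}(BMB^T)\},
$$

which equals $\operatorname{tr}(LM^{-1}L^T)$ for positive definite $M$. Define

$$
V(\rho)=\inf\{\Phi(\mathcal I(a)):\operatorname{cost}(a)\le\rho\}.
$$

Let $V_R(\rho)$ be the same infimum over rules that vanish outside $\mathbb B$.

**Remark 1.** The earlier approaches are held at order $1/n$ for three different reasons.

(i) The IPW estimator has asymptotic covariance $N^{-1}F^{-1}E(s_ys_y^T/a_y)F^{-1}$. By the Cauchy–Schwarz inequality, its criterion is at least $(E\|LF^{-1}s_y\|)^2/n$. Conditioning on the full data, as YYA do, subtracts only $O(1/N)$.

(ii) Suppose $a_j(x)\le C\rho(1+\|x\|)$ and $E\|x\|^3<\infty$. Then $\mathcal I(a)\preceq C'\rho I_d$, so conditional likelihood does not change the order. This covers the YYA probabilities and local case-control and uncertainty sampling.

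(iii) If selection ignores the label, each retained record has bounded information in the direction $\beta_*$, however extreme its covariate. This follows from (F2) below. The criterion is then at least of order $\|L\beta_*\|^2/n$.

## 3. Optimal Poisson Subsampling and its Error

### 3.1 Optimal Probabilities

For a $d_1\times d$ matrix $B$ and $\lambda\ge0$, let

$$
\Lambda(B,\lambda)=\lambda+\rho^{-1}E\min_{c\in\mathbb R^{d_1}}\sum_j\pi_j\big(\|Bs_j-c\|^2-\lambda\big)_+ .
$$

The following duality statement is a tool for the main theorems.

**Proposition 1.** *Under Assumptions 1 and 2, an optimal rule exists, and*

$$
V(\rho)=\max_{B,\ \lambda\ge0}\{2\operatorname{tr}(BL^T)-\rho\Lambda(B,\lambda)\}. \tag{3.1}
$$

*Let $(B,\lambda)$ attain the maximum, and let $c(x)$ attain the inner minimum. Almost surely, an optimal rule has $a_j(x)=1$ when $\|Bs_j-c(x)\|^2>\lambda$, and $a_j(x)=0$ when $\|Bs_j-c(x)\|^2<\lambda$.*

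**Remark 2.** The YYA probabilities are proportional to a score norm, up to a cap. The rule above instead thresholds a recentered score. By Theorem 2 of Wang and Kim (2022), $V(\rho)/N$ never exceeds the best IPW criterion in Remark 1(i).

### 3.2 When the Root-n Rate Can Be Beaten

The directions in which the linear predictors stay bounded form the subspace

$$
\mathcal D=\Big\{v\in\mathbb R^d:\ \sup_{x\in\mathcal X}\max_j|X_j(x)^Tv|<\infty\Big\}.
$$

**Theorem 1.** *Suppose Assumptions 1–3 hold, with any of the four links.*

*(a) If $L\mathcal D=\{0\}$, then $n\mathcal R_N\to0$. Otherwise $\liminf n\mathcal R_N>0$.*

*(b) If $\mathcal D=\{0\}$ and Assumption 4 holds, then $\mathcal R_N\sim V(\rho)/N$.*

Intercept directions belong to $\mathcal D$. When $\mathcal X=\mathbb R^p$, the slopes can therefore be estimated faster than root-$n$, but the intercepts cannot. The next theorem limits the possible gain.

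**Theorem 2.** *Suppose Assumptions 1 and 3 hold. For each of the four links and every $G$,*

$$
\mathcal R_N\ge\{1-o(1)\}\frac{4\|L\beta_*\|^2}{n\ell^2}.
$$

*If all $N$ covariates are added to the history at no cost, the bound holds with 1 in place of 4.*

### 3.3 Rates and Constants

Suppose that $G$ has a positive continuous density $f$ on $\mathbb R^p$. We consider two tail conditions as $\|x\|\to\infty$.

- **(T$_\gamma$)** $\log f(x)\sim-g(x)^\gamma$ for a norm $g$ and some $\gamma\ge1$. Put $r=\ell^{1/\gamma}$.
- **(H)** $\log f(x)=o(\|x\|)$. Put $r=\ell$.

Normal laws, and their finite mixtures with a common covariance, satisfy (T$_2$). Multivariate $t$ laws satisfy (H).

**Theorem 3.** *Suppose Assumptions 1–3 hold, with any of the four links, and $L\mathcal D=\{0\}$. Under (T$_\gamma$), or under (H) with $L\beta_*\ne0$, we have $\mathcal R_N\asymp1/(nr^2)$.*

For the constants, suppose that the $X_j$ are linear and that the link is not (2.2). Define

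$$
\omega_j(z)=-\lim_{t\to\infty}t^{-1}\log\pi_j(tz),\qquad s_j^\infty(z)=\lim_{t\to\infty}t^{-1}s_j(tz).
$$

Under (T$_\gamma$), put

$$
g_j(z)=g(z)+1(\gamma=1)\,\omega_j(z),\qquad \mathcal K_j=\{z:g_j(z)\le1\}.
$$

Up to first order, $r\mathcal K_j$ is the region in which the full data contain $n$ records with label $j$. Let $\mathcal M$ be the convex hull of the matrices $\operatorname{Cov}_qs^\infty(z)$, over pairs $(z,q)$ such that $z\in\mathcal K_j$ whenever $q_j>0$. Set $\kappa=\inf_{M\in\mathcal M}\operatorname{tr}M^{-1}$, where singular matrices have value $\infty$.

**Theorem 4.** *Suppose Assumptions 1–3 hold, $L=I_d$, the $X_j$ are linear, and the link is (2.1), (2.3) or (2.4).*

*(a) Assume (T$_\gamma$). For (2.4), assume also that $\eta_1,\dots,\eta_{J-1}$ are linearly independent functions of $x$. Then $0<\kappa<\infty$ and*

$$
\mathcal R_N\sim\frac{\kappa}{n\ell^{2/\gamma}} .
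$$

*For softmax regression with $\gamma>1$ and $g(x)^2=x^T\Sigma^{-1}x$,*

$$
\kappa=\big(J-1+\sqrt{J-1}\big)^2\big(\operatorname{tr}\Sigma^{-1/2}\big)^2 .
$$

*For binary logistic regression with $\gamma=1$ and $g(x)=\|x\|$, we have $\kappa=4(p+\|\beta_*\|)^2$.*

*(b) Assume (H) and one of the following conditions.*

- *The model is softmax regression with linearly independent true coefficient vectors $\beta_1,\dots,\beta_{J-1}$.*
- *$\eta_j=x_{(0)}^T\beta_0+x_{(j)}^T\beta_j$, where $x_{(0)},\dots,x_{(J-1)}$ are disjoint subvectors of $x$ and all true blocks $\beta_0,\dots,\beta_{J-1}$ are nonzero.*

*Then*

$$
\mathcal R_N\sim\frac{4\|\beta_*\|^2}{n\ell^2}.
$$

**Remark 3.** Formula (1.1) combines the cases $\gamma>1$, $\gamma=1$ and $\gamma<1$. For softmax regression with normal covariates of covariance $\Sigma$, part (a) gives

$$
\mathcal R_N\sim\frac{(J-1+\sqrt{J-1})^2(\operatorname{tr}\Sigma^{-1/2})^2}{2n\log(N/n)},
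$$

whatever the value of $\beta_*$. Part (b) shows that the constant 4 in Theorem 2 is sharp. The theorem covers the continuation-ratio model simulated by YYA, with their normal, normal mixture and $t_3$ covariates.

## 4. Implementation

The optimal rule depends on $\beta_*$ and on the far tail of $G$. Both must be learned from retained records. We learn the tail by recording how long each small cell takes to fill a quota.

Put $\varepsilon=1/\tau$, $n_0=\lfloor n^{3/4}\rfloor$, $N_0=\lfloor\varepsilon N\rfloor$ and $m=\lceil\tau^4\rceil$. Partition $\mathbb B$ into cells $Q_k$ by a cubic grid of side $\tau^{-3}$.

**Algorithm 1: Two-Step Algorithm**

*Pilot subsampling.* Among the first $N_0$ records, retain the first $n_0$, and also the first $m$ in each cell. Let $\tilde\beta$ maximize over $\Theta$ the likelihood of those among the first $n_0$ records that lie in $\mathbb B$. Call a cell active if its $m$th record arrives at a position $T_k\le N_0$. Let $\hat G$ put mass $m/T_k$ on the first covariate $z_k$ observed in each active cell.

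*Design.* Compute $\widehat{\operatorname{cost}}$ and $\hat{\mathcal I}$ from $(\tilde\beta,\hat G)$. Solve the convex program

$$
\hat b\in\arg\min\big\{\Phi(\hat{\mathcal I}(b)):\ \varepsilon\rho\le b_{kj}\le1,\ \widehat{\operatorname{cost}}(b)\le(1-\sqrt\varepsilon)\rho\big\}.
$$

*Subsampling.* For $i>N_0$, retain record $i$ with probability $\hat b_{ky_i}$ if $x_i$ lies in an active cell $Q_k$. Discard it otherwise. Stop if the total number retained reaches $n$. Call this second subsample $S_2$.

*Estimation.* On $Q_k$, let $q_j(x,\beta)\propto\hat b_{kj}\pi_j(x,\beta)$. Put

$$
U(\beta)=\sum_{S_2}\nabla_\beta\log q_{y_i}(x_i,\beta),\qquad \hat A=\sum_{S_2}\operatorname{Cov}_{q(x_i,\tilde\beta)}s(x_i,\tilde\beta).
$$

Return the projection $\hat\beta$ of $\tilde\beta+\hat A^{-1}U(\tilde\beta)$ onto $\Theta$. If a step is undefined, return $\tilde\beta$.

**Theorem 5.** *Under Assumptions 1–3, for any of the four links, Algorithm 1 satisfies*

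$$
\sup_{P\in\mathcal P_N}E_P\|L(\hat\beta-\beta)\|^2\le\{1+o(1)\}V_R(\rho)/N .
$$

*Under the true law, $\hat A^{1/2}(\hat\beta-\beta_*)\to N(0,I_d)$ in distribution. The same limit holds with the full-data maximum likelihood estimator $\hat\beta_{\rm full}$ in place of $\beta_*$.*

Every upper bound in Section 3 is proved by bounding $V_R(\rho)$. Hence this one algorithm attains all of them.

## 5. Discussions on Scope

**Model specification.** The limit theorems of YYA are conditional on the data and survive misspecification. Ours are unconditional and need the model to hold at extreme covariates. We claim no improvement under misspecification or contamination.

**Summaries of discarded records.** The estimator of Su and Wang (2024) adds the full-data score and has error $O_P(n^{-1}+N^{-1/2})$. It lies outside our class, and we do not improve on it. Theorem 2 shows that, when $L\beta_*\ne0$, reducing the MSE by more than order $\ell^2$ requires some further use of the discarded labels.

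**Finite samples.** Algorithm 1 makes one pass, with one table look-up per record. Its design program has $O(\tau^{5p})$ variables, so it establishes attainability but is not practical for large $p$. The formulas in Theorem 4 are leading terms as $\ell\to\infty$, and need not be accurate when $p$ is comparable to $\ell$. We report no numerical experiments.

## 6. Conclusion

For correctly specified multinomial logistic models, the order $1/n$ is not a limit of Poisson subsampling. When the relevant covariates are unbounded, choosing the rule and the estimator together gains an unbounded factor. For $L\beta_*\ne0$ this factor is at most of order $\log^2(N/n)$, and heavy tails attain that order. Exact constants for models with intercepts, and a design step that is polynomial in $p$, are not obtained here.

## Supplementary Material

Throughout, $w=1+\|x\|$ and $\sigma$ is the logistic function. The letter $C$ denotes constants that do not depend on $N$ or on $P\in\mathcal P_N$.

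### S1. Basic Facts

Under (2.1) and (2.3), $\log\pi_j$ is a linear function of $\eta$ minus a log-sum-exp function. Under (2.4), it is a sum of terms $\log\sigma(\pm\eta_l)$. Under (2.2),

$$
\log\pi_j=\log\sigma(\eta_j)+\log\sigma(-\eta_{j-1})+\log(1-e^{\eta_{j-1}-\eta_j}),
$$

with undefined terms omitted for $j=1$ and $j=J$. Thus $\log\pi_j$ is concave in $\eta$, with bounded derivatives of orders one to three on the admissible convex set of $\eta$. We use four consequences of these formulas and the definitions.

**(F1)** On $\mathcal X\times\Theta$, we have $-\log\pi_j\le Cw$, $|v^Ts_j|\le C\max_l|X_l^Tv|$, and $\|\nabla_\beta^k\log\pi_j\|\le Cw^k$ for $k=1,2,3$. Let $\|x\|,\|x'\|\le R'$ with $R'\ge1$, and put $\Delta=\|x-x'\|+R'\|\beta-\beta'\|$. Between $(x,\beta)$ and $(x',\beta')$, $\log\pi_j$ changes by at most $C\Delta$, and $s_j$ by at most $CR'\Delta$.

**(F2)** $|\beta^Ts_j-\log\pi_j|\le C$. For (2.1) and (2.3), the difference is the entropy of $\pi$. For the other links, each summand $h(u)$ of $\log\pi_j$ satisfies $|uh'(u)-h(u)|\le C$ on its admissible range.

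**(F3)** For uniform $q$, we have $v^T(\operatorname{Cov}_qs)v\ge(2J)^{-1}\max_j(X_j^Tv)^2$. Indeed, $\eta_j$ is the logarithm of a ratio of two sums of probabilities. Hence $X_j$ is a difference of two convex combinations of the $s_l$, and $|X_j^Tv|$ is at most the range of the numbers $v^Ts_l$.

**(F4)** For any matrix $B$,

$$
\operatorname{tr}\{B\mathcal I(a)B^T\}=E\min_c\sum_j\pi_ja_j\|Bs_j-c\|^2 .
$$

Here and in the definition of $\Lambda$, the minimizer can be taken in the convex hull of the $Bs_j$, so $\|c\|\le C\|B\|w$. The formula shows that $\mathcal I$ is increasing, concave and positively homogeneous, hence superadditive. Also $\mathcal I(1)=F$ and $\mathcal I(1_{\mathbb B})\to F$.

Finally, $M\succeq uL^TL$ implies $\Phi(M)\le d_1/u$, directly from the definition of $\Phi$.

### S2. An Information Inequality and the Proof of Theorem 2

Let $\|B\|\le C$, and let $c:\mathcal X\to\mathbb R^{d_1}$ satisfy $\|c\|\le CR$. For $t\in\mathbb R^{d_1}$ with $\|t\|\le n^{-1/3}$, define $P_t$ by

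$$
\beta_t=\beta_*+B^Tt,\qquad dG_t\propto e^{-t^Tc}\,dG .
$$

These laws lie in $\mathcal P_N$ for large $N$. Their score is $S_t=Bs_y(x,\beta_t)-c(x)+E_tc$. Differentiation under the integral is justified by Assumption 2, or by (F2) for the submodel in Theorem 2.

**Lemma 1.** *Suppose $\Gamma\ge1$ satisfies*

$$
E_t(a\|S_t\|^2)+\rho E_t\|S_t\|^2\le\rho\Gamma
$$

*for all such $t$ and all $a(x,y)\in[0,1]$ with $E_ta\le\rho$. Then*

$$
\mathcal R_N\ge\{1-o(1)\}\frac{\{\operatorname{tr}(BL^T)\}^2}{n\Gamma}.
$$

*Proof.* Condition on $H_{i-1}$ and put $\alpha_i=E_ta_i$. The score of step $i$ is $S_t$ if the record is retained, and $-E_t(a_iS_t)/(1-\alpha_i)$ otherwise. Since $E_tS_t=0$ and $\operatorname{Var}_t(a_i)\le\alpha_i(1-\alpha_i)$,

$$
\|E_t(a_iS_t)\|^2\le\alpha_i(1-\alpha_i)E_t\|S_t\|^2 .
$$

The conditional second moment of the step score is therefore at most $E_t(a_i\|S_t\|^2)+\alpha_iE_t\|S_t\|^2$.

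The step scores are martingale differences. Average $a_i(x,y;H_{i-1})$ over histories and over $i$ to obtain a function $a$ with $E_ta\le\rho$. The hypothesis then shows that the Fisher information $\mathcal J(t)$ of $H_N$ has trace at most $n\Gamma$.

The van Trees inequality (Gill and Levit, 1995, Theorem 1) applies to a smooth prior $\nu$ that vanishes on the boundary of its support. If $\mathcal J_\nu$ is the trace of the prior information, it states that

$$
\int E_t\|\hat\psi-\psi(t)\|^2d\nu\ge\frac{(\int\operatorname{div}\psi\,d\nu)^2}{\int\operatorname{tr}\mathcal J(t)\,d\nu+\mathcal J_\nu}.
$$

Take $\psi(t)=L\beta_t$, and rescale a fixed prior to the ball of radius $n^{-1/3}$. Then $\operatorname{div}\psi=\operatorname{tr}(BL^T)$ and $\mathcal J_\nu=O(n^{2/3})=o(n\Gamma)$. ∎

For $Lv\ne0$, the *submodel in direction $v$* takes $B=ev^T$ with $e=Lv/\|Lv\|$. It has $\operatorname{tr}(BL^T)=\|Lv\|$.

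**Proof of Theorem 2.** We may assume $L\beta_*\ne0$. Use direction $\beta_*$ and $c=-e\,b(x)$, where

$$
b(x)=(\ell/2)\,1(\|x\|>\sqrt\ell).
$$

Put $u=e^Tt$ and $Z=-\log\pi_y(x,\beta_t)\ge0$. Since $\beta_t=(1+u)\beta_*$, (F2) gives $S_t=eS$ with

$$
S=-\frac{Z}{1+u}+b-E_tb+O(1).
$$

A label with $Z>z$ has probability less than $e^{-z}$, so $P_t(Z>z\mid x)\le Je^{-z}$. It follows that

$$
E_t(Z^2\mid x)\le C,\qquad E_t(Z-\ell)_+^2\le2J\rho .
$$

Also $G_t(\|x\|>\sqrt\ell)\to0$ uniformly in $t$. Hence $E_tb=o(\ell)$ and $E_tS^2=o(\ell^2)$.

If $\|x\|\le\sqrt\ell$, then $Z\le C\sqrt\ell$ and $S=o(\ell)$. Otherwise $b=\ell/2$. In both cases,

$$
|S|\le\{1+o(1)\}\ell/2+2(Z-\ell)_+ .
$$

By Minkowski's inequality, $E_t(aS^2)\le\{1+o(1)\}\rho\ell^2/4$ whenever $E_ta\le\rho$. Lemma 1 with $\Gamma=\{1+o(1)\}\ell^2/4$ proves the first claim.

For the second claim, take $b=0$, so that the covariates carry no information about $t$. Repeat the proof of Lemma 1 with the covariates in the history. The score has conditional mean zero and conditional variance at most $C$, so the discard terms contribute at most $Cn$ in total. Now $|S|\le\{1+o(1)\}\ell+2(Z-\ell)_+$, so the retained terms contribute at most $\{1+o(1)\}n\ell^2$. ∎

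### S3. Proof of Proposition 1

The rules form a convex weak-* compact subset of $L^\infty(G)^J$. Consider

$$
\mathcal L(a;B,\lambda)=2\operatorname{tr}(BL^T)-\operatorname{tr}\{B\mathcal I(a)B^T\}+\lambda\{\operatorname{cost}(a)-\rho\}.
$$

By (F4), $\mathcal L$ is a supremum of weak-* continuous affine functions of $a$. It is thus convex and lower semicontinuous in $a$. It is concave and continuous in $(B,\lambda)$. Sion's (1958) minimax theorem gives

$$
V(\rho)=\min_a\sup_{B,\lambda\ge0}\mathcal L=\sup_{B,\lambda\ge0}\min_a\mathcal L .
$$

The last minimization can be done separately at each $x$, by measurable selection. The finite-dimensional minimax theorem gives

$$
\max_{a\in[0,1]^J}\min_c\sum_j\pi_ja_j(\|Bs_j-c\|^2-\lambda)=\min_c\sum_j\pi_j(\|Bs_j-c\|^2-\lambda)_+ .
$$

Thus $\min_a\mathcal L$ is the objective in (3.1). It is upper semicontinuous, and taking $a\equiv\rho/2$ bounds it above by

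$$
2\operatorname{tr}(BL^T)-\tfrac\rho2\operatorname{tr}(BFB^T)-\tfrac{\lambda\rho}2 .
$$

The maximum is therefore attained. An optimal rule and a maximizer form a saddle point, so $(a(x),c(x))$ is a saddle point of the pointwise problem for almost every $x$. This gives the threshold form. ∎

### S4. Proof of Theorem 5

Fix $P\in\mathcal P_N$ with parameters $(\beta,G')$. All bounds below are uniform in $P$.

*Step 1: the pilot.* With probability $1-O(N^{-3})$, the following statements hold:

- $\|\tilde\beta-\beta\|\le\tau^Cn^{-3/8}$;
- $\hat G(Q_k)/G'(Q_k)=1+O(\varepsilon)$ for all active cells;
- the inactive cells have total $G'$-mass at most $\tau^C/N$.

For the first statement, apply Hoeffding's inequality on $\mathbb B$. The average pilot score at $\beta$ has norm at most $\tau^Cn_0^{-1/2}$, and the average negative Hessian is at least $C^{-1}I_d$. The third derivatives are $O(R^3)$, so concavity gives the claim.

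For the other two, extend the data to an infinite sequence, so that $T_k$ is defined for each cell of positive mass. Chernoff's bound gives

$$
P\{|G'(Q_k)T_k/m-1|>\varepsilon\}\le2e^{-\tau^2/C}.
$$

There are $O(\tau^{5p})$ cells, so a union bound applies. Outside the exceptional event, an inactive cell has mass at most $2m/N_0$.

We now condition on a pilot for which the three statements hold.

*Step 2: the design.* By (F1), on an active cell, $\pi_j(x,\beta)/\pi_j(z_k,\tilde\beta)=1+O(\varepsilon)$ and $\|s_j(x,\beta)-s_j(z_k,\tilde\beta)\|\le C\varepsilon$. These bounds, and those of Step 1 on cell masses, also hold with $(\beta_*,G)$ in place of $(\beta,G')$. For a unit vector $v$, write $|v|_M=(v^TMv)^{1/2}$.

Let $a$ vanish outside $\mathbb B$ and have cost at most $\rho$. Let $\bar a$ be its table of $G$-averages over active cells. Then

$$
\widehat{\operatorname{cost}}(\bar a)\le(1+C\varepsilon)\operatorname{cost}(a),\qquad
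|v|_{\mathcal I(a)}\le(1+C\varepsilon)|v|_{\hat{\mathcal I}(\bar a)}+C\varepsilon\sqrt\rho . \tag{S1}
$$

To obtain the second inequality, insert the cellwise minimizers for $\hat{\mathcal I}(\bar a)$ into (F4) for $\mathcal I(a)$, and use Minkowski's inequality. Inactive cells contribute at most $CR^2\tau^C/N\le\varepsilon^2\rho$ to $|v|^2_{\mathcal I(a)}$.

Conversely, regard a table $b$ with $\widehat{\operatorname{cost}}(b)\le\rho$ as a rule. With subscripts denoting evaluation under $P$,

$$
\operatorname{cost}_P(b)\le(1+C\varepsilon)\widehat{\operatorname{cost}}(b),\qquad
|v|_{\hat{\mathcal I}(b)}\le(1+C\varepsilon)|v|_{\mathcal I_P(b)}+C\varepsilon\sqrt\rho . \tag{S2}
$$

Here we insert the minimizer $c(x)$ for $\mathcal I_P(b)$ into the minimum for its cell, average over $x$ in the cell, and again use Minkowski's inequality.

Choose $a^\circ$ attaining $V_R(\rho)$ within a factor $1+\varepsilon$, and put

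$$
a=(1-2\sqrt\varepsilon)a^\circ+\varepsilon\rho1_{\mathbb B}.
$$

Since $\mathcal I(a)\succeq C^{-1}\varepsilon\rho I_d$, the additive error in (S1) is a relative error $O(\sqrt\varepsilon)$. Hence $\bar a$ is feasible in the design program, and $\Phi(\hat{\mathcal I}(\hat b))\le\{1+o(1)\}V_R(\rho)$.

Apply (S1) to $\varepsilon\rho1_{\mathbb B}$ and use monotonicity. This gives $\hat{\mathcal I}(\hat b)\succeq C^{-1}\varepsilon\rho I_d$, so the additive error in (S2) is also negligible. With $A=(N-N_0)\mathcal I_P(\hat b)$, we conclude that

$$
\Phi(A)\le\{1+o(1)\}V_R(\rho)/N,\qquad C^{-1}\varepsilon nI_d\preceq A\preceq CR^2nI_d . \tag{S3}
$$

*Step 3: the estimator.* First ignore the cap on the subsample size. By (S2), $E|S_2|\le(1-\sqrt\varepsilon/2)n$. The pilot has size at most $n_0+\tau^C=o(\sqrt\varepsilon n)$. Thus the cap is reached with probability $O(N^{-3})$.

The vector $U=U(\beta)$ is a sum of independent centered terms, with covariance $A$. Moreover, $E\nabla U(\beta)=-A$. The first three derivatives of $\log q_j$ are bounded by $CR^3$, uniformly in the table. By Bernstein's inequality and Step 1, with probability $1-O(N^{-3})$,

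$$
\|U\|+\|\nabla U(\beta)+A\|\le\tau^Cn^{1/2},\qquad \|\hat A-A\|\le\tau^Cn^{5/8}.
$$

Taylor expansion gives $U(\tilde\beta)=U-A(\tilde\beta-\beta)+O(\tau^Cn^{1/4})$. Together with (S3), this yields

$$
\hat\beta-\beta=A^{-1}U+O(\tau^Cn^{-3/4}).
$$

The projection is inactive on this event.

Now $E\|LA^{-1}U\|^2=\Phi(A)\ge1/(CnR^2)$, which dominates the squared remainder. The exceptional events contribute $O(N^{-3})$, since $\Theta$ is bounded. This proves the risk bound.

The summands of $A^{-1/2}U$ are bounded by $CR/\sqrt{\varepsilon n}\to0$, so Lindeberg's theorem applies. Also $\hat A^{1/2}A^{-1/2}\to I_d$, because $\|\hat A^{1/2}-A^{1/2}\|\le\|\hat A-A\|^{1/2}$. This proves normality.

Finally, $\hat\beta_{\rm full}-\beta_*=O_P(N^{-1/2})$. Since $\rho\to0$ and $\|s_y\|^2$ is integrable,

$$
\|A\|\le N\sup_{\operatorname{cost}(a)\le\rho}E(a_y\|s_y\|^2)=o(N).
$$

Thus $\hat\beta_{\rm full}$ may replace $\beta_*$. ∎

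### S5. Proof of Theorem 1

**(a)** Suppose that $v\in\mathcal D$ and $Lv\ne0$. By (F1), the submodel in direction $v$ with $c=0$ has a bounded score. Lemma 1 gives $\liminf n\mathcal R_N>0$.

Now suppose $L\mathcal D=\{0\}$, and fix $K>0$. Each row $l^T$ of $L$ satisfies

$$
K|l^Tv|\le\sup_{x\in\mathcal X,\,j}|X_j(x)^Tv|\quad\text{for all }v,
$$

because the left side vanishes on $\mathcal D$ and the right side is infinite elsewhere. By separation, $Kl$ lies in the closed convex hull of the vectors $\pm X_j(x)$.

Approximate each $Kl$ within distance one by a finite convex combination, and apply Jensen's inequality. We obtain finitely many points $z_h\in\mathcal X$ and weights $\nu_h$ summing to one such that

$$
K^2\|Lv\|^2\le C\Big\{\|v\|^2+\sum_h\nu_h\max_j(X_j(z_h)^Tv)^2\Big\}.
$$

Here $C$ does not depend on $K$. Enlarging $C$, we may replace each $z_h$ by any point of the unit ball $O_h$ around it. Consider

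$$
a_j(x)=\frac\rho2\,1_{\mathbb B}(x)+\frac\rho2\sum_h\frac{\nu_h1(x\in O_h)}{J\,G(O_h)\,\pi_j(x)} .
$$

For large $N$, this is a rule of cost at most $\rho$ that vanishes outside $\mathbb B$. Superadditivity and (F3) give

$$
\mathcal I(a)\succeq C^{-1}\rho K^2L^TL . \tag{S4}
$$

Hence $\limsup\rho V_R(\rho)\le C/K^2$. Let $K\to\infty$ and apply Theorem 5.

**(b)** For the upper bound, let $a$ attain $V(\rho)$ and fix $\delta\in(0,1)$. By Assumption 4, removing the part of $a$ outside $\mathbb B$ changes $\mathcal I(a)$ by $o(\rho)$. The rule $\{(1-\delta)a+\delta\rho\}1_{\mathbb B}$ therefore has information at least $(1-\delta)\mathcal I(a)$ for large $N$. Thus $V_R\sim V$, and Theorem 5 applies.

For the lower bound, note that $\Lambda(uB,u^2\lambda)=u^2\Lambda(B,\lambda)$ for $u>0$. Rescaling a maximizer in (3.1) gives a pair $(B,\lambda)$, with $B$ of unit Frobenius norm, such that

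$$
V(\rho)=\frac{\{\operatorname{tr}(BL^T)\}^2}{\rho\Lambda},\qquad\Lambda=\Lambda(B,\lambda).
$$

Let $c(x)$ be the corresponding minimizer, and put $S=Bs_y-c(x)$. For every $a(x,y)\in[0,1]$,

$$
E(a\|S\|^2)\le\lambda Ea+E(\|S\|^2-\lambda)_+\le\Lambda\max(\rho,Ea). \tag{S5}
$$

Since $\mathcal D=\{0\}$, (S4) is available with $I_d$ in place of $L$, for every $K$. Together with (F4) and (S5), it shows that $\Lambda\to\infty$.

Apply Lemma 1 to $B$ and $c1_{\mathbb B}$. Since $\|c\|\le Cw$, we have $\|S_t\|\le Cw$ and $E_t\|S_t\|^2\le C$. On $\mathbb B$, (F1) gives $dP_t/dP_0=1+o(1)$ and $\|S_t-S\|\le C$, uniformly. The complement of $\mathbb B$ contributes $o(\rho)$ to $E_t\|S_t\|^2$, by Assumption 4.

Thus (S5) and Minkowski's inequality give, whenever $E_ta\le\rho$,

$$
E_t(a\|S_t\|^2)\le\{1+o(1)\}\rho(\sqrt\Lambda+C)^2 .
$$

We may therefore take $\Gamma=\{1+o(1)\}\Lambda$. This gives $\mathcal R_N\ge\{1-o(1)\}V(\rho)/N$. ∎

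### S6. Proofs of Theorems 3 and 4

**Lemma 2.** *Fix $K,\delta>0$, finitely many weights $\nu_h$ summing to one, and label distributions $q_h$. Let the points $z_h$, which may depend on $N$, satisfy $\|z_h\|\le K\ell$. Suppose that $f(x)\pi_j(x)\ge\rho^{1-\delta}$ whenever $\|x-z_h\|\le1$ and $q_{hj}>0$. Then, for large $N$, some rule of cost $\rho$ that vanishes outside $\mathbb B$ satisfies*

$$
\mathcal I(a)\succeq\rho\Big\{\sum_h\nu_h\operatorname{Cov}_{q_h}s(z_h)-o(1)I_d\Big\}.
$$

*Proof.* Let $O_h$ be the ball of radius $\ell^{-3}$ around $z_h$, and put

$$
a_j(x)=\rho\sum_h\frac{\nu_hq_{hj}1(x\in O_h)}{\operatorname{vol}(O_h)f(x)\pi_j(x)} .
$$

The cost is $\rho$, and $a_j\le C\rho^\delta\ell^{3p}\to0$. On $O_h$, the scores are $O(\ell)$ and vary by $O(\ell^{-2})$, by (F1). Superadditivity completes the proof. ∎

**Proof of Theorem 3.** Write $X_j(x)=X_j(0)+A_jx$. Since $\mathcal X=\mathbb R^p$, the subspace $\mathcal D$ is the kernel of $\sum_jA_jA_j^T$. Hence $L^TL\preceq C\sum_jA_jA_j^T$.

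Apply Lemma 2 to the points $\pm ure_1,\dots,\pm ure_p$, with equal weights and uniform labels. For a small constant $u>0$, its hypothesis holds with $\delta=1/2$, by the tail condition and (F1). Average the resulting rule with $\rho1_{\mathbb B}$ to absorb the $o(1)$ term. By (F3), the information is then at least $C^{-1}\rho r^2L^TL$. Theorem 5 gives the upper bound.

Under (H), the lower bound is Theorem 2. Under (T$_\gamma$), use any direction $v$ with $Lv\ne0$, and $c=0$. Then $\|S_t\|\le Cw$ and $E[w^21\{g(x)>2r\}]=o(\rho)$. Lemma 1 therefore applies with $\Gamma=Cr^2$. ∎

**Proof of Theorem 4.** The formulas in S1 show that the limits $\omega_j$ and $s_j^\infty$ exist and are positively homogeneous. They also show that $\omega_j$ is Lipschitz and that $|\log\pi_j+\omega_j|\le C$.

Since $F$ is positive definite, the vectors $X_j(z)$ span $\mathbb R^d$, and so $\mathcal D=\{0\}$.

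**(a)** The set $\mathcal M$ is bounded and contains zero. By (F3), it also contains a positive definite matrix $M_0$. Hence $0<\kappa<\infty$. Assumption 4 holds under (T$_\gamma$). By Theorem 1(b), it suffices to show that $\rho r^2V(\rho)\to\kappa$.

*Upper bound.* Take a positive definite $M=\sum_h\nu_h\operatorname{Cov}_{q_h}s^\infty(z_h)\in\mathcal M$, and fix $\delta\in(0,1)$. Within distance one of $(1-\delta)rz_h$, we have $f\pi_j\ge\rho^{1-\delta/2}$ whenever $q_{hj}>0$ and $N$ is large. For $\gamma>1$, this uses $-\log\pi_j\le Cr=o(\ell)$.

Lemma 2 gives information at least $\rho r^2\{(1-\delta)^2M-o(1)I_d\}$. Letting $\delta\to0$ and optimizing over $M$ yields $\limsup\rho r^2V_R(\rho)\le\kappa$. The same bound holds for $V\le V_R$.

*Lower bound.* Let $a$ be any rule of cost at most $\rho$, and put $a_j'=a_j1\{g_j(x)\le(1+\delta)r\}$. For large $\|x\|$, we have $f\pi_j\le\exp[-\{1-o(1)\}g_j^\gamma]$. Therefore

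$$
E\big[w^2\pi_j1\{g_j(x)>(1+\delta)r\}\big]=o(\rho).
$$

Inserting the minimizers for $a'$ into (F4) gives $\mathcal I(a)\preceq\mathcal I(a')+o(\rho)I_d$.

Let $q=q(x)$ be the retained label law under $a'$. We claim that, uniformly over $x$ at which $a'$ is nonzero,

$$
\operatorname{Cov}_qs(x)\preceq r^2\{(1+2\delta)^2M(x)+o(1)I_d\}\quad\text{for some }M(x)\in\mathcal M. \tag{S6}
$$

Under (2.1) and (2.3), the differences $s_j-s_k$ are linear in $x$. Hence $\operatorname{Cov}_qs(x)=\operatorname{Cov}_qs^\infty(x)$, and (S6) follows.

Under (2.4), with $X_J=0$ and $\sigma_l=\sigma(\eta_l)$,

$$
s_j=(1-\sigma_j)X_j-\sum_{l<j}\sigma_lX_l .
$$

Replace the $\sigma_l$ by independent Bernoulli$(\sigma_l)$ variables $\zeta_l$, and call the result $s^\zeta$. Jensen's inequality gives $\operatorname{Cov}_qs\preceq E_\zeta\operatorname{Cov}_qs^\zeta$.

With probability at least $1-Je^{-\sqrt r}$, we have $\zeta_l=1(\eta_l>0)$ for every $l$ with $|\eta_l|>\sqrt r$. On this event, linear independence provides a point $x'$ with $\|x'-x\|\le C\sqrt r$ and $(2\zeta_l-1)\eta_l(x')>0$ for all $l$. Then $s^\zeta(x)=s^\infty(x')+O(\sqrt r)$, and $x'\in(1+2\delta)r\mathcal K_j$ whenever $q_j>0$. Since $\|x\|\le Cr$, averaging over $\zeta$ proves (S6).

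Integrate (S6), and absorb $o(1)I_d$ into $o(1)M_0$ using the convexity of $\mathcal M$. This gives

$$
\mathcal I(a)\preceq\{1+o(1)\}(1+2\delta)^2\rho r^2M\quad\text{for some }M\in\mathcal M .
$$

Hence $\liminf\rho r^2V(\rho)\ge\kappa$.

*The closed forms.* We use the inequality $\operatorname{tr}M^{-1}\ge(\operatorname{tr}B)^2/\operatorname{tr}(BMB^T)$.

For softmax regression, put $\mu=J-1+\sqrt{J-1}$. Let $q^\circ_j=1/\mu$ for $j<J$, and $q^\circ_J=\sqrt{J-1}/\mu$. With $e_J=0$, let $\bar e$ and $W$ be the mean and covariance of $e_j\in\mathbb R^{J-1}$ under $q^\circ$. Direct calculation gives $\operatorname{tr}W^{-1}=\mu^2$, and $\|W^{-1}(e_j-\bar e)\|=\mu$ for every $j$.

Take $B=W^{-1}\otimes\Sigma^{-1/2}$. Then $\|B\{(e_j-\bar e)\otimes z\}\|\le\mu$ whenever $g(z)\le1$. Thus $\operatorname{tr}(BMB^T)\le\mu^2$ on $\mathcal M$, and $\kappa\ge\mu^2(\operatorname{tr}\Sigma^{-1/2})^2$.

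For equality, let $(\lambda_h,v_h)$ be the orthonormal eigenpairs of $\Sigma$. Use labels $q^\circ$ at the points $\lambda_h^{1/2}v_h$, with weights proportional to $\lambda_h^{-1/2}$. This gives $M=W\otimes\Sigma^{1/2}/\operatorname{tr}\Sigma^{-1/2}$, which attains the bound.

For the binary case with $\gamma=1$, write $\beta_*=be$ with $\|e\|=1$ and $b=\|\beta_*\|$. Both labels are available exactly on the set $\{\|z\|+b|e^Tz|\le1\}$. On this set, $B=I_p+b\,ee^T$ satisfies $\|Bz\|\le1$. Hence $\operatorname{tr}(BMB^T)\le1/4$ and $\kappa\ge4(p+b)^2$.

For equality, use equally likely labels. Put weight $(1+b)/(p+b)$ at $e/(1+b)$, and weight $1/(p+b)$ at each vector of an orthonormal basis of $e^\perp$.

**(b)** By Theorems 2 and 5, it suffices to show that $\limsup\rho\ell^2V_R(\rho)\le4\|\beta_*\|^2$.

For each $z$, let $q(z)$ be uniform on $\{j:\omega_j(z)=0\}$, and put $D(z)=\operatorname{Cov}_{q(z)}s^\infty(z)$. By (F2), $\beta_*^Ts_j^\infty=-\omega_j$, so $D(z)\beta_*=0$. We show that any $v$ with $D(z)v=0$ for all $z$ is a multiple of $\beta_*$.

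For softmax regression, put $\beta_J=v_J=0$. By linear independence, the points at which exactly $j$ and $k$ maximize $z^T\beta_l$ form a nonempty relatively open subset of $(\beta_j-\beta_k)^\perp$. On this subset, $z^T(v_j-v_k)=0$. Thus $v_j-v_k=t_{jk}(\beta_j-\beta_k)$ for some scalars $t_{jk}$. Taking $k=J$ gives $v_j=t_{jJ}\beta_j$, and linear independence forces all the $t_{jJ}$ to be equal.

For disjoint blocks, consider points with $\eta(z)=0$. There $q(z)$ is uniform on all labels, so (F3) gives $X_j(z)^Tv=0$. Hence $z_{(0)}^Tv_0+z_{(j)}^Tv_j$ is a linear combination of $\eta_1,\dots,\eta_{J-1}$. For $k\ne j$, the coefficient of $\eta_k$ vanishes because $\beta_k\ne0$. Thus $(v_0,v_j)=t_j(\beta_0,\beta_j)$, and $\beta_0\ne0$ forces all the $t_j$ to be equal.

We can therefore choose finitely many points $z_h$ such that the average $D$ of the matrices $D(z_h)$ has kernel spanned by $\beta_*$.

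Since $\beta_*\ne0$, some point has $\eta(z)\ne0$, and then some $\omega_k(z)$ is positive. Also $\min_j\omega_j(z)=0$, because the probabilities sum to one. After rescaling, we obtain a point $z_0$ and labels $j,k$ with $\omega_j(z_0)=0$ and $\omega_k(z_0)=1$. The vector $\xi=s_j^\infty(z_0)-s_k^\infty(z_0)$ satisfies $\beta_*^T\xi=1$.

Fix $\delta\in(0,1)$ and $K>0$. Put weight $1-\delta$ at $(1-\delta)\ell z_0$, with labels $j$ and $k$ equally likely. Spread weight $\delta$ equally over the points $K\ell z_h$, with labels $q(z_h)$.

Near all these points, $f\ge e^{-o(\ell)}$ by (H), and each label used has probability at least $C^{-1}\rho^{1-\delta}$. Lemma 2 therefore gives

$$
\limsup\rho\ell^2V_R(\rho)\le\operatorname{tr}\Big\{\tfrac14(1-\delta)^3\xi\xi^T+\delta K^2D\Big\}^{-1}.
$$

The matrix $D$ is positive definite on $\beta_*^\perp$. By block inversion, the inverse above tends to $4\beta_*\beta_*^T/(1-\delta)^3$ as $K\to\infty$. Letting $\delta\to0$ completes the proof. ∎

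## References

Barnes, L. P., Y. Han and A. Özgür (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research 21*.

Cheng, Q., H. Wang and M. Yang (2020). Information-based optimal subdata selection for big data logistic regression. *Journal of Statistical Planning and Inference 209*, 112–122.

Davis, R. A., E. Mulrow and S. I. Resnick (1988). Almost sure limit sets of random samples in $\mathbb R^d$. *Advances in Applied Probability 20*, 573–599.

Fithian, W. and T. Hastie (2014). Local case-control sampling: Efficient subsampling in imbalanced data sets. *The Annals of Statistics 42*, 1693–1724.

Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli 1*, 59–79.

Han, L., K. M. Tan, T. Yang and T. Zhang (2020). Local uncertainty sampling for large-scale multiclass logistic regression. *The Annals of Statistics 48*, 1770–1788.

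Sahm, M. and R. Schwabe (2001). A note on optimal bounded designs. In *Optimum Design 2000*. Kluwer.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics 8*, 171–176.

Su, M., Q. Wang and R. Wang (2023). A moment-assisted approach for improving subsampling-based MLE with large-scale data. arXiv:2309.09872.

Su, M. and R. Wang (2024). Subsampled one-step estimation for fast statistical inference. arXiv:2407.13446.

Wang, D., H. Wang and Q. Hu (2026). Maximum-variance-reduction stratification for improved subsampling. arXiv:2601.18075.

Wang, H. and J. K. Kim (2022). Maximum sampled conditional likelihood for informative subsampling. *Journal of Machine Learning Research 23*. arXiv:2011.05988.

Wang, H., M. Yang and J. Stufken (2019). Information-based optimal subdata selection for big data linear regression. *Journal of the American Statistical Association 114*, 393–405.

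Wang, H., R. Zhu and P. Ma (2018). Optimal subsampling for large sample logistic regression. *Journal of the American Statistical Association 113*, 829–844.

Wang, L. and N. M. Xi (2026). Optimal subsampling beyond first order: Pooling with a self-sizing pilot. arXiv:2612.11341.

Yang, M., W. Zheng, J. Stufken, M.-C. Chang, T. Tian and X. Wang (2026). Nearly optimal subdata selection. arXiv:2604.23930.

Yao, Y. and H. Wang (2019). Optimal subsampling for softmax regression. *Statistical Papers 60*, 585–599.

Ye, Z., J. Yu and M. Ai. Optimal subsampling for multinomial logistic models with big data. *Statistica Sinica*, doi:10.5705/ss.202022.0277.
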